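# Resonance and the Hardness of Computing Approximate Greatest Common Right Divisors

Claude

*Autonomous unpublished manuscript*

## Abstract

Giesbrecht, Haraldson and Kaltofen compute an approximate Greatest Common Right Divisor (GCRD) of two differential polynomials by Newton iteration on the divisor and its cofactors. From the full rank of the Jacobian they conclude that the problem is locally well-posed, and that the iteration is optimal when the residual is small. We determine limits to this conclusion.

We first work near an exact pair that has polynomial cofactors and satisfies explicit regularity conditions, with one degree bound for each input. Let the inputs have orders $M,N$ and the GCRD have order $D$. The conclusion holds if the GCRD has no *resonant* singularity, meaning an apparent singularity where its Wronskian vanishes to order at most $M+N-2D$. For $D=1$ this condition is also necessary. With $s\ge1$ resonant singularities, counted up to conjugation, the nearby real exact pairs form exactly $2^s$ smooth branches, and some arbitrarily close inputs have more than one nearest pair. The same holds for $D>1$ under an independence hypothesis.

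We then show that choosing a branch is hard. For rational inputs of orders 2 and 1 and degree at most $d$, it is NP-hard to approximate the distance to a pair with a non-trivial GCRD within a factor $2^{d^\kappa}$, for any fixed $\kappa$. This remains true when an exact factorization exponentially close to the input is supplied and its Jacobian has condition number $O(d^3)$. Under the Exponential Time Hypothesis, the bound $2^{O(d)}$ given by general real algebraic methods for these orders is optimal up to the constant in the exponent.

## 1 Introduction

Exact GCRDs of differential polynomials can be computed by the Euclidean algorithm of Ore (1933) or by the subresultants of Li (1998). The approximate problem asks for the nearest pair with a non-trivial GCRD. It was introduced by Giesbrecht and Haraldson (2014) and developed by Haraldson (2015) and by Giesbrecht, Haraldson and Kaltofen (2020), which we cite as GHK. They fix the degrees of a divisor $h$ and of cofactors $F,G$, and minimize
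$$\Phi=\|f-Fh\|^2+\|g-Gh\|^2 .$$
They prove that the Jacobian has full rank at an exact factorization with coprime cofactors. They infer that local optimization finds the global minimum once the residual is small enough (GHK, Sections 1.1, 3.2 and 5).

For commutative univariate polynomials this inference is sound. Zeng (2011) proves that the pairs with a GCD of given degree form a manifold, parametrized locally by the divisor and cofactors. Moreover, the nearest pair with a common root can be found in polynomial time (Karmarkar and Lakshman, 1998). See Noferini and Poloni (2026) for a recent account of numerical methods.

Differential polynomials differ because Gauss's lemma fails. For example, $t^{-1}\partial\cdot(t\partial-1)=\partial^2$. For a fixed right factor, such cancellation is described by the Weyl closure (Tsai, 2000) and by desingularization (Chen, Kauers and Singer, 2016). GHK note that cofactors may have denominators, and one of their algorithms clears the denominators of an initial guess. To our knowledge, the effect of these cancellations on well-posedness has not been determined, and no hardness result has been published for approximate GCRDs of fixed order.

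Our goal is to decide when the local parametrization captures all nearby exact pairs, and what it costs to find the nearest pair when it does not. The rank computation of GHK is unaffected. What can fail is the step from the parametrized problem to the nearest pair problem, and the failure is invisible to the Jacobian.

The rest of this section fixes definitions. Section 2 analyzes the exact pairs near a regular factorization. Section 3 shows that the problem is locally well-posed there in the absence of resonance, and proves the converse when the resonances are independent, as they always are for a first-order GCRD. Section 4 encodes Subset Sum in the choice of a branch. Its proofs do not depend on Sections 2 and 3.

### 1.1 Preliminaries

Multiplication is determined by $\partial y=y\partial+y'$. *Order* means degree in $\partial$, *degree* means degree in $t$, and $\operatorname{lc}$ is the leading coefficient in $\partial$. The degree of a rational function is the degree of its numerator minus that of its denominator. The norm of $\sum E_{ij}t^j\partial^i$ is $(\sum|E_{ij}|^2)^{1/2}$. An operator with polynomial coefficients is *primitive* if they have no common root.

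Let $\mathcal B(M,d)$ be the space of operators in $\mathbb C[t][\partial]$ of order at most $M$ and degree at most $d$. Fix $1\le D\le\min(M,N)$ and put
$$m=M-D,\qquad n=N-D,\qquad L=m+n+D,\qquad \mathcal P=\mathcal B(M,d_f)\times\mathcal B(N,d_g).$$
We assume $m+n\ge1$.

The differential Sylvester matrix $\operatorname{Syl}(f,g)$ has as rows the coefficients of $\partial^if$ $(i<N)$ and $\partial^jg$ $(j<M)$. Let $X\subset\mathcal P$ be the algebraic set on which its rank is at most $M+N-D$. A pair of orders $M,N$ lies in $X$ exactly when its GCRD has order at least $D$ (Li, 1998; GHK, Lemma 2.4). We call the points of $X$ *exact pairs*.

**Main Problem: Approximate GCRD.** Given a real pair $(f,g)\in\mathcal P$, find a nearest real exact pair.

The problem is *locally well-posed* at an exact pair if every real input in some neighbourhood of it has a unique nearest real exact pair.

GHK bound the degree of each perturbed coefficient by that of the corresponding input coefficient. This *degree structure* gives the space $\mathcal P$ when all coefficients of $f$ have degree $d_f$ and all those of $g$ have degree $d_g$. Sections 2 and 3 use $\mathcal P$. The hardness result covers both conventions.

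**Definition 1.1.** Let $(F,G,h)\in\mathcal B(m,d_f-b)\times\mathcal B(n,d_g-b)\times\mathcal B(D,b)$ be real, of orders $m,n,D$. Put $q=\operatorname{lc}h$ and $\operatorname{Res}=\det\operatorname{Syl}(F,G)$. The triple is *regular* if

1. $h$ is primitive, and $q$ is squarefree of degree $b$;
2. $\operatorname{Res}$ has the largest possible degree, $n(d_f-b)+m(d_g-b)$;
3. $\operatorname{lc}F$ and $\operatorname{lc}G$ are coprime, and $q$ is coprime to $\operatorname{lc}F\cdot\operatorname{lc}G\cdot\operatorname{Res}$.

**Definition 1.2.** A root $c\in\mathbb C$ of $q$ is *apparent* if $h$ has a basis of solutions $Y_c=(y_1,\dots,y_D)$ holomorphic at $c$. Let $w_c$ be the order of their Wronskian at $c$. The root is *resonant* if it is apparent and $w_c\le m+n$. The set of resonant roots is denoted $\mathcal R$.

Primitivity gives $w_c\ge1$. For $h=q\partial-r$, a root $c$ is resonant exactly when
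$$r(c)/q'(c)\in\{1,2,\dots,M+N-2\}.\tag{1.1}$$

Let $\mathcal O_c$ be the ring of germs of holomorphic functions at $c$.

**Fact 1.3** (Malgrange, 1974). An operator of order $D$ over $\mathcal O_c$ whose leading coefficient vanishes to order $v$ acts on $\mathcal O_c$ with $\dim\ker-\dim\operatorname{coker}=D-v$.

At an apparent root, $h\mathcal O_c$ is therefore the kernel of a non-zero linear form $\ell_c$ on $\mathcal O_c$. Operators and $\ell_c$ act on vectors componentwise.

**Definition 1.4.** The resonances are *independent* if the map
$$\mathcal B(D,b)\to\bigoplus_{c\in\mathcal R}\mathbb C^D,\qquad z\mapsto(\ell_c(zY_c))_c$$
is onto.

Independence always holds when $D=1$. Indeed $h(Y_c\varphi)=qY_c\varphi'$, so we may take $\ell_c(u)$ to be the residue of $u/(qY_c)$ at $c$. For a polynomial $z(t)$ this gives $\ell_c(zY_c)=z(c)/q'(c)$, and interpolation applies.

## 2 Nearby Exact Pairs via Linear Algebra

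Fix a regular triple $(F,G,h)$. *Nearby* means in a sufficiently small neighbourhood of the *base pair* $(Fh,Gh)$ in $\mathcal P$. Around the roots $c$ of $q$, choose disjoint closed discs $U_c$ of equal radius containing no zero of $\operatorname{lc}F\cdot\operatorname{lc}G\cdot\operatorname{Res}$.

For a nearby pair $(\tilde f,\tilde g)$, form the subresultant matrix with rows $\partial^i\tilde f$ $(i<n)$ and $\partial^j\tilde g$ $(j<m)$. Let $\pi$ be its minor on the columns $\partial^D,\dots,\partial^{L-1}$. At the base pair this matrix is $\operatorname{Syl}(F,G)$ times the matrix with rows $\partial^ih$ $(i<m+n)$, so $\pi=\operatorname{Res}\cdot q^{m+n}$. For nearby pairs, $\pi$ thus has $m+n$ zeros in each $U_c$. Its degree is $nd_f+md_g$, which bounds the degree of every maximal minor.

The row space contains a unique monic operator $H$ of order $D$. Its coefficients are, up to sign, maximal minors divided by $\pi$. Every common right divisor of $\tilde f$ and $\tilde g$ divides $H$, so the pair is exact if and only if $H$ is its GCRD.

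Let $\tilde c$ be the unique zero of $\operatorname{lc}\tilde f$ in $U_c$. Let $\tilde q$ have the simple roots $\tilde c$ and the same leading coefficient as $q$. Put $\tilde h=\tilde qH$, and let $\tilde F,\tilde G$ be the quotients of $\tilde f,\tilde g$ on right division by $\tilde h$. This *canonical triple* depends holomorphically on the pair. Its denominators divide a power of $\pi\tilde q$, and at the base pair it equals $(F,G,h)$.

### 2.1 Behaviour at a Singular Point

A nearby exact pair has *type P at $c$* if its canonical triple has no pole in $U_c$. It has *type A at $c$* if all solutions of $\tilde h$ are holomorphic on $U_c$. It may have both types. In what follows, a subscript such as $\le k$ on a set of operators restricts the order.

**Lemma 2.1.** *Every nearby exact pair has type P at each non-resonant root, and type P or type A at each resonant root.*

*Proof.* Let $O$ be the principal ideal domain of functions holomorphic in a neighbourhood of $U_c$. Put $W=O[\partial]$ and $I=W\tilde f+W\tilde g$, so that $I_{<D}=0$. Let $\mathfrak a_k\subset O$ be the ideal of coefficients of $\partial^k$ in $I_{\le k}$, and put $j_k=\dim_{\mathbb C}O/\mathfrak a_k$.

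These ideals increase with $k$, and $t-\tilde c\in\mathfrak a_M$. Hence $j_L\le1$. Filtering by order gives
$$j_D+\dots+j_{L-1}=\dim W_{<L}/(W_{<D}+I_{<L})\le m+n.\tag{2.1}$$
The inequality holds because the subresultant rows lie in $I_{<L}$ and $\pi$ has $m+n$ zeros in $U_c$.

Suppose $j_L=1$. Then (2.1) forces $\mathfrak a_k=(t-\tilde c)$ for $D\le k\le L$. So $I$ contains an operator of order $D$ with leading coefficient $\tilde q$, and this operator must be $\tilde h$. Cancelling leading terms shows that $I_{\le L}\subset W\tilde h$. Thus $\tilde F,\tilde G\in W$, and the pair has type P.

Suppose $j_L=0$. Then a monic operator in $W$ of order $L$ annihilates a solution basis $\tilde Y$ of $\tilde h$, so the pair has type A. The vectors $\tilde Y,\dots,\tilde Y^{(L-1)}$ span $\mathbb C^D$ at every point of $U_c$, whence $W_{<L}\tilde Y=O^D$. The quotient in (2.1) therefore maps onto $O^D/W_{<D}\tilde Y$. It follows that the Wronskian of $\tilde Y$ has at most $m+n$ zeros in $U_c$.

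Finally, suppose pairs with $j_L=0$ accumulate at the base pair. Normalize $\tilde Y$ by fixed initial values at a boundary point of $U_c$. Then $\tilde Y$ converges to a solution basis of $h$ uniformly on the boundary circle, and hence on the disc by the maximum principle. So $c$ is apparent, and Hurwitz's theorem gives $w_c\le m+n$. ∎

For $S\subset\mathcal R$, let $X_S$ be the set of nearby exact pairs of type A at each root in $S$ and of type P at every other root. By Lemma 2.1 these sets cover $X$ near the base pair.

### 2.2 Tangent Spaces

For a triple $\tau=(\dot F,\dot G,\dot h)$ of orders at most $m,n,D$, with rational or meromorphic coefficients, put
$$J\tau=(\dot Fh+F\dot h,\ \dot Gh+G\dot h).$$
If $J\tau=0$ and $hy=0$, then $\dot hy$ is a common solution of $F$ and $G$, so it is zero. Hence
$$\ker J=\{(-F\lambda,-G\lambda,\lambda h):\lambda\text{ a function of }t\}.\tag{2.2}$$

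Let $\mathcal G_S$ be the space of triples with rational coefficients, finite poles only in $S$, and degrees at most $d_f-b$, $d_g-b$ and $b$. On $\mathcal G_\emptyset$ the map $J$ is the Jacobian of GHK. There the function $\lambda$ in (2.2) must be constant, so $J$ has rank $\nu-1$, where $\nu=\dim\mathcal G_\emptyset$.

Call $\tau$ *admissible at* $c\in\mathcal R$ if $J\tau$ is holomorphic at $c$ and $\dot hY_c\in h\mathcal O_c^D$. Define
$$T_S=\{J\tau:\tau\in\mathcal G_S\text{ is admissible at every }c\in S\}\subset\mathcal P.$$

**Lemma 2.2.** *Near the base pair, $X_S$ lies in a complex submanifold $Z_S$ whose tangent space at that pair is $T_S$.*

*Proof.* The following equations hold on $X_S$ and are holomorphic in the pair.

- The remainders of $\tilde f$ and $\tilde g$ on division by $\tilde h$ vanish.
- For each root $c\notin S$, we have $\oint t^j\varphi\,dt=0$ around $U_c$, for all $j\ge0$ and every coefficient $\varphi$ of the canonical triple.
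- For $c\in S$, let $\tilde Y$ solve $\tilde h\tilde Y=0$ with the initial values of $Y_c$ at a boundary point of $U_c$. These values recur after one turn around the boundary, and $\oint t^j\tilde Y\,dt=0$ for all $j\ge0$.

Suppose the differentials of all these equations vanish on $(\dot f,\dot g)$. Let $\tau$ be the derivative of the canonical triple in that direction.

The first equations give $J\tau=(\dot f,\dot g)$. The second show that $\tau$ has no pole at a root outside $S$. The third show, for $c\in S$, that the derivative $\dot Y$ extends holomorphically over $U_c$. Since $h\dot Y+\dot hY_c=0$, the triple is admissible at $c$.

Now let $q(z)\ne0$. One of $\operatorname{lc}F,\operatorname{lc}G$ is non-zero at $z$, say the first. For each local solution $y$ of $h$, the function $F(\dot hy)=\dot fy$ is holomorphic, so $\dot hy$ has no pole at $z$. The coefficient of $\partial^D$ in $\dot h$ is a polynomial, and the Wronskian of $h$ is non-zero at $z$. Hence $\dot h$ has no pole at $z$. Division by $h$ shows the same for $\dot F$ and $\dot G$.

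Since $\pi$ has maximal degree, $\dot h$ has degree at most $b$. Division by $h$, with $\deg q=b$, then gives the degree bounds for $\dot F$ and $\dot G$. So $(\dot f,\dot g)\in T_S$.

The annihilator of $T_S$ therefore lies in the span of the differentials. Choose linear combinations of the equations whose differentials form a basis of this annihilator. Their zero set is $Z_S$. ∎

To compare the spaces $T_S$ we use a local Bézout identity.

**Lemma 2.3.** *Let $c\in\mathcal R$, $W=\mathcal O_c[\partial]$ and $Y=Y_c$. There are $a_1,a_2,u,v\in W$, with $u,v$ of orders $n,m$, such that $a_1F+a_2G=1$, $uF+vG=0$, and the following hold.*

1. *If $us_1+vs_2=0$ in a left $W$-module, then $(s_1,s_2)=(Fz,Gz)$ with $z=a_1s_1+a_2s_2$.*
2. *$uW_{\le m+k}+vW_{\le n+k}=W_{\le m+n+k}$ for all $k\ge0$.*
3. *$W_{\le L}Y=\mathcal O_c^D$, and the space*
$$Q_c=\{E\in W_{\le L}:EY=0\}\,/\,W_{\le m+n}h$$
*has dimension $m+n+1-w_c\ge1$.*

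*Proof.* Since $\operatorname{Res}(c)\ne0$, we have $W_{<m+n}=W_{<n}F\oplus W_{<m}G$. This gives $a_1,a_2$. Applied to $\partial^nF-(\operatorname{lc}F/\operatorname{lc}G)\partial^mG$, it gives $u,v$ with unit leading coefficients.

Every relation $r_1F+r_2G=0$ is a left multiple of $(u,v)$: reduce $r_1$ to order less than $n$ and use the direct sum. Hence there are $\alpha,\beta\in W$ with
$$\binom FG(a_1,a_2)-I_2=\binom\alpha\beta(u,v).$$
This proves (1).

Multiplying on the left by $(u,v)$ gives $u\alpha+v\beta=-1$. So every $E\in W_{\le m+n+k}$ has the form $us_1+vs_2$. Subtracting a suitable $(Fz,Gz)$ makes the order of $s_1$ less than $m$, and then $s_2$ has order at most $n+k$. This proves (2).

The modules $W_{\le k}Y$ increase with $k$, and $W_{<D}Y$ has codimension $w_c$ in $\mathcal O_c^D$. From that point on, if two consecutive modules agree, then they are stable under $\partial$ and have finite codimension, so they equal $\mathcal O_c^D$. Thus $W_{\le D-1+w_c}Y=\mathcal O_c^D$, and $D-1+w_c<L$.

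Let $\mathcal N$ be the annihilator of $Y$ in $W_{\le L}$. Inside $W_{\le L}$, the subspace $W_{<D}\oplus\mathcal N$ has codimension $w_c$, while $W_{<D}\oplus W_{\le m+n}h$ has codimension $m+n+1$. This proves (3). ∎

Put $T=\mathcal P\cap J\mathcal G_{\mathcal R}$. For $(\dot f,\dot g)=J\tau\in T$ and $c\in\mathcal R$, the vector $\dot hY_c=(a_1\dot f+a_2\dot g)Y_c$ is holomorphic and does not depend on the choice of $\tau$. Also $u\dot f+v\dot g=(u\dot F+v\dot G)h$ annihilates $Y_c$. We may therefore define linear maps on $T$ by
$$\xi_c=\ell_c(\dot hY_c)\in\mathbb C^D,\qquad \eta_c=[\,u\dot f+v\dot g\,]\in Q_c.$$

We will repeatedly use two consequences of the Wronskian being non-zero. Every meromorphic vector equals $\dot hY_c$ for some meromorphic $\dot h$ of order less than $D$. Every operator annihilating $Y_c$ is a meromorphic left multiple of $h$.

**Lemma 2.4.** *Suppose the resonances are independent. Then $(\xi,\eta):T\to\bigoplus_{c\in\mathcal R}(\mathbb C^D\oplus Q_c)$ is onto, and $T_S$ is the subspace defined by*
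$$\xi_c=0\quad(c\in S),\qquad \eta_c=0\quad(c\in\mathcal R\setminus S).$$
*In particular, no $T_S$ contains another.*

*Proof.* By Lemma 2.3(2), any class in $Q_c$ has a representative $u\dot f_c+v\dot g_c$ with $\dot f_c\in W_{\le M}$ and $\dot g_c\in W_{\le N}$. By Lemma 2.3(1), $(\dot f_cY_c,\dot g_cY_c)=(Fz,Gz)$ for some $z$. Choose $\dot h$ with $\dot hY_c=z$. Then $\dot f_c-F\dot h$ and $\dot g_c-G\dot h$ annihilate $Y_c$, so $(\dot f_c,\dot g_c)=J\tau_c$ for a meromorphic triple $\tau_c$.

The sum $\tau$ of the principal parts of the $\tau_c$ lies in $\mathcal G_{\mathcal R}$, and $J\tau\in T$ has the prescribed values $\eta_c$. The pairs $(Fz,Gz)$ with $z\in\mathcal B(D,b)$ have $\eta=0$ and, by independence, arbitrary $\xi$. So the map is onto.

Admissibility at $c$ amounts to $\xi_c=0$, and a triple with no pole at $c$ has $\eta_c=0$. Conversely, suppose $\eta_c(J\tau)=0$. Lemma 2.3(2) with $k=0$, followed by Lemma 2.3(1) in the module $W$, gives a triple $\tau_1$ holomorphic at $c$ with $J\tau_1=J\tau$. The difference $\tau-\tau_1$ has the form (2.2). Subtract from $\tau$ the triple (2.2) formed from the principal part of $\lambda$. This removes the pole at $c$, preserves $J\tau$ and the degree bounds, and creates no other pole. ∎

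### 2.3 Lifting Tangent Vectors

**Lemma 2.5.** *Suppose the resonances are independent. Then every vector in $T_S$ is the velocity of a formal power series curve in $X$ through the base pair.*

*Proof.* We construct $(F_\epsilon,G_\epsilon,h_\epsilon)\in\mathcal G_S[[\epsilon]]$ and $Y_{c,\epsilon}\in\mathcal O_c^D[[\epsilon]]$ for $c\in S$, with constant terms $(F,G,h)$ and $Y_c$, such that
$$F_\epsilon h_\epsilon\text{ and }G_\epsilon h_\epsilon\text{ are holomorphic at }c,\qquad h_\epsilon Y_{c,\epsilon}=0.\tag{2.3}$$
A vector in $T_S$ provides a solution modulo $\epsilon^2$. Given a solution modulo $\epsilon^k$ with $k\ge2$, we correct its coefficients of $\epsilon^k$.

First work at a single $c$, allowing meromorphic corrections, and write $Y=Y_c$. A correction to $h_\epsilon$ makes $h_\epsilon Y_{c,\epsilon}\equiv0$ modulo $\epsilon^{k+1}$. Let $f_k,g_k$ be the resulting coefficients of $\epsilon^k$ in the two products. Both products annihilate $Y_{c,\epsilon}$ modulo $\epsilon^{k+1}$, and their earlier coefficients are holomorphic. Hence $f_kY$ and $g_kY$ are holomorphic.

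By Lemma 2.3(2) and (3), there are $\hat f\in W_{\le M}$ and $\hat g\in W_{\le N}$ with $(u\hat f+v\hat g)Y=uf_kY+vg_kY$. By Lemma 2.3(1),
$$(\hat f-f_k)Y=Fz,\qquad(\hat g-g_k)Y=Gz$$
for some $z\in\mathcal O_c^D$. Independence provides $z_0\in\mathcal B(D,b)$ with $\ell_c(z_0Y)=\ell_c(z)$. After subtracting $(Fz_0,Gz_0,z_0Y)$ from $(\hat f,\hat g,z)$, we may write $z=-h\dot Y$ with $\dot Y$ holomorphic.

Choose $\dot h$ with $\dot hY=z$. Then $\hat f-f_k-F\dot h=\dot Fh$ and $\hat g-g_k-G\dot h=\dot Gh$ for some $\dot F,\dot G$. Adding $\epsilon^k(\dot F,\dot G,\dot h)$ and $\epsilon^k\dot Y$ solves (2.3) at $c$ modulo $\epsilon^{k+1}$. Let $\epsilon^k\tau_c$ be the total correction made to the triple.

We now combine these local corrections. Let $\tau\in\mathcal G_S$ be the sum of the principal parts of the $\tau_c$. Each $\tau-\tau_c$ is holomorphic at $c$. By independence, adding an element of $\mathcal B(D,b)$ to the last entry of $\tau$ makes all these differences admissible. An admissible difference is absorbed by changing $\dot Y$. So the single correction $\epsilon^k\tau$ works at every $c\in S$.

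In the limit, $(F_\epsilon h_\epsilon,G_\epsilon h_\epsilon)\in\mathcal P[[\epsilon]]$. The rows of its Sylvester matrix are combinations of the $M+N-D$ operators $\partial^ih_\epsilon$ with $i<L$. The curve therefore satisfies the equations of $X$. ∎

## 3 Well-Posedness of Approximate GCRD

Consider the triples in $\mathcal G_\emptyset$ close to $(F,G,h)$, with the coefficient of $t^b\partial^D$ in the divisor held fixed. By (2.2), their products form a manifold $\mathcal M\subset X$ of dimension $\nu-1$, with tangent space $T_\emptyset$. Newton iteration on $\Phi$ searches the real points of $\mathcal M$.

**Theorem 3.1 (Branches of Exact Pairs).** *Let $(F,G,h)$ be regular. The following hold near $(Fh,Gh)$.*

1. *If no root is resonant, then $X=\mathcal M$.*
2. *If the resonances are independent, in particular if $D=1$, then $X$ has exactly $2^{|\mathcal R|}$ irreducible analytic components $Z_S$, indexed by $S\subset\mathcal R$. They are smooth, $Z_\emptyset=\mathcal M$, and*
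$$\dim Z_S=\nu-1+\sum_{c\in S}(m+n+1-w_c-D).$$
*The real exact pairs form a union of $2^s$ real manifolds, none of whose tangent spaces contains another. Here $s$ is the number of resonant roots up to conjugation.*

*Proof.* Lemmas 2.1 and 2.2 give $\mathcal M\subset X\subset\bigcup_SZ_S$. If $\mathcal R=\emptyset$, the two outer sets are manifolds of equal dimension. This proves (1).

For (2), fix $S$. By Lemma 2.4, the vectors of $T_S$ that lie in no other $T_{S'}$ are dense in $T_S$. By Lemma 2.5, each is the velocity of a formal curve in $X$. The holomorphic germs vanishing on such a curve form a prime ideal. By the analytic Nullstellensatz the curve lies in some $Z_{S'}$, and its velocity forces $S'=S$.

If an equation of $X$ were non-zero on $Z_S$, its lowest order homogeneous part would vanish on this dense set of velocities, which is impossible. Hence $Z_S\subset X$, and the $Z_S$ are the components of $X$. Lemma 2.4 gives their dimensions. The manifold $\mathcal M$ lies in one of them, and comparing tangent spaces shows that $\mathcal M=Z_\emptyset$.

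Conjugation permutes the components and maps $T_S$ to $T_{\bar S}$, so it maps $Z_S$ to $Z_{\bar S}$. If $S=\bar S$, the real points of $Z_S$ form a manifold whose tangent space has complexification $T_S$. Every nearby real exact pair lies on one of these manifolds: take for $S$ the roots at which it fails to have type P. There are $2^s$ sets with $S=\bar S$. ∎

We need one result on nearest points.

**Fact 3.2** (Federer, 1959, Theorem 4.8(12)). Let $A$ be a closed subset of Euclidean space, and let $a\in A$. If every point in a neighbourhood of $a$ has a unique nearest point in $A$, then the tangent cone of $A$ at $a$ is convex.

**Corollary 3.3.** *Let $(F,G,h)$ be regular.*

*If no root is resonant, then the problem is locally well-posed at $(Fh,Gh)$. For nearby inputs, Newton iteration started at $(F,G,h)$ converges quadratically to a factorization of the nearest pair.*

*If some root is resonant and the resonances are independent, then:*

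1. *Every neighbourhood of $(Fh,Gh)$ contains a real input with more than one nearest pair.*
2. *As $\epsilon\to0^+$, there are real exact pairs at distance $\Theta(\epsilon)$ from both $(Fh,Gh)$ and $\mathcal M$.*
3. *For $D=1$, there are real inputs $(Fh,Gh)+O(\epsilon)$ at distance $\Theta(\epsilon)$ from $X$ whose inflated Sylvester matrix has least singular value $O(\epsilon^2)$.*

*In particular, for $D=1$ the problem is locally well-posed at $(Fh,Gh)$ if and only if no root of $q$ satisfies (1.1).*

The singular value in (3) is the minimum of $\|w\operatorname{Syl}(f,g)\|$ over polynomial row vectors $w$ of norm 1 and degree at most $2(M+N)\max(d_f,d_g)$. The inflated matrix underlies the rank test of GHK.

*Proof.* Without resonance, the nearby real exact pairs form an analytic manifold, onto which nearby points project uniquely. At zero residual the Hessian of $\Phi$ is the positive definite matrix $2J^TJ$. So the convergence argument of GHK, Section 3.2, applies, and its limit gives this projection.

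With resonance, the real tangent cone is a union of $2^s\ge2$ subspaces, none containing another. Such a union is not convex, so Fact 3.2 gives (1). For (2), follow a real curve in $Z_{\mathcal R}$ whose velocity is not in $T_\emptyset$.

For (3), move by $\epsilon$ in a real direction that lies in $T$ but in no $T_S$. The distance to $X$ is then $\Theta(\epsilon)$. The differential of $\det\operatorname{Syl}$ vanishes on $T_\emptyset+T_{\mathcal R}=T$, so the determinant is $O(\epsilon^2)$. At the base pair $\operatorname{Syl}$ has corank one, so some row of its adjugate stays bounded away from zero. This row has degree within the bound, and its product with $\operatorname{Syl}$ has norm $\|\det\operatorname{Syl}\|$. ∎

In (2) the optimal residual is zero, while the residual left by Newton iteration near $(F,G,h)$ is comparable to the whole perturbation. No bound on the noise removes this effect.

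**Example 3.4.** Take $F=\partial$, $G=\partial+1$ and $h=t\partial-\rho$, with $d_f=d_g=b=1$. The triple is regular for every real $\rho\ne0$. The problem is locally well-posed exactly when $\rho\notin\{1,2\}$. For $\rho=2$, the operators
$$Fh=t\partial^2-\partial,\qquad Gh+\epsilon\partial^2=(t+\epsilon)\partial^2+(t-1)\partial-2$$
both annihilate $t^2+\epsilon$. For $\epsilon\ne0$ their primitive GCRD is $(t^2+\epsilon)\partial-2t$. It has degree 2, so the pair is not on $\mathcal M$. Replacing $\partial$ by $\partial+1$ gives an example in which every input coefficient has full degree.

## 4 Hardness of Approximate GCRD

For $D=1$ and small noise, Theorem 3.1 reduces the problem to $2^s$ projections onto manifolds. We now show that exponential cost is unavoidable under the Exponential Time Hypothesis, already for $(M,N,D)=(2,1,1)$.

For these orders the branches can be seen directly. An operator $\tilde q\partial-\tilde r$ with $\tilde q\ne0$ divides $\tilde f_2\partial^2+\tilde f_1\partial+\tilde f_0$ on the right if and only if
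$$\tilde f_2(\tilde r'\tilde q-\tilde r\tilde q'+\tilde r^2)+\tilde f_1\tilde r\tilde q+\tilde f_0\tilde q^2=0.\tag{4.1}$$
So at each root of $\tilde q$ where $\tilde r\ne0$, either $\tilde f_2$ or $\tilde r-\tilde q'$ vanishes.

### 4.1 Construction of the Instances

We start from the following problem. Given distinct positive integers $c_1,\dots,c_{2k}$, called *nodes*, and an integer $\theta$, decide whether some $k$ nodes sum to $\theta$.

Subset Sum, which is NP-complete (Karp, 1972), reduces to this problem. Given positive integers $a_1,\dots,a_k$ and a target $0\le\theta_0\le\sum a_i$, choose $B>\sum a_i$. Take the nodes $iB$ and $iB+a_i$, and put $\theta=\theta_0+Bk(k+1)/2$. A Subset Sum solution selects one node from each pair. The converse follows by reduction modulo $B$.

A solution corresponds to a polynomial $t^k-\theta t^{k-1}+\cdots$ that vanishes at $k$ nodes. This encoding is due to Cheng and Murray (2007), who used it to simplify the proof by Guruswami and Vardy (2005) that Reed–Solomon decoding is hard.

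**Lemma 4.1.** *In polynomial time one can find $q\in\mathbb Q[t]$ of degree $6k$, with leading coefficient $\lambda\in\{1,\dots,12k\}$ and $q(0)\ne0$, such that*
$$q(c_i)=0,\qquad q'(c_i)=1,\qquad q''(c_i)=0$$
*at every node, and $q'(z)\notin\{0,1\}$ at every other root $z$.*

*Proof.* Let $q_0$ be the Hermite interpolant of degree less than $6k$ for the displayed conditions. Put $p=\prod(t-c_i)$ and $q=q_0+\lambda p^3$. At a root $z$ of $q$ that is not a node,
$$\lambda=-q_0(z)/p(z)^3,\qquad q'(z)=\omega(z),\qquad\text{where }\omega=q_0'-3q_0p'/p.$$
The polynomial $\omega$ has degree at most $6k-2$, and $\omega(c_i)=-2$. So $t\,\omega(\omega-1)$ is non-zero and has at most $12k-3$ roots. Each root excludes at most one $\lambda$. The candidates can be tested by GCD computations. ∎

Put $h=q\partial-1$, $F=t^{4k}\partial+1$ and $G=1$. This triple is regular, with $b=d_g=6k$ and $d_f=10k$. By (1.1), its resonant roots are exactly the nodes. Define
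$$g_\epsilon=h-\epsilon(t^k-\theta t^{k-1}),\qquad f_\epsilon=Fg_\epsilon+\epsilon\lambda\,(t^{5k}\partial^2+6k\,t^{5k-1}\partial).$$

Give $t^j\partial^i$ the *weight* $j-i$. For a large integer $\Lambda$, let $\sigma_e$ multiply each term of weight $w$ by $\Lambda^{w-e}$. This map is a constant multiple of the automorphism $t\mapsto\Lambda t$, $\partial\mapsto\partial/\Lambda$. It preserves degree structures and the existence of a non-trivial GCRD. Our instance is
$$f=\lambda^{-1}\sigma_{10k-2}(f_\epsilon),\qquad g=\lambda^{-1}\sigma_{6k-1}(g_\epsilon).\tag{4.2}$$
Changing $(f_\epsilon,g_\epsilon)$ by $(A,B)$ moves $(f,g)$ by the distance $\lambda^{-1}\Lambda^{-5k}|(A,B)|$, where
$$|(A,B)|^2=\|\sigma_{5k-2}(A)\|^2+\|\sigma_{k-1}(B)\|^2.$$

### 4.2 Analysis of the Construction

In this section $O^*(\cdot)$ hides a factor that is independent of $\Lambda$ and $\epsilon$, and whose logarithm is bounded by a fixed polynomial in the bit size of $(c_1,\dots,c_{2k},\theta)$.

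The coefficients and roots of $q$ are $O^*(1)$. By the usual resultant bounds, so are the reciprocals of the root separations, of $q'(z)$ at the roots, and of $1-q'(z)$ at the roots that are not nodes. Let $K$ be an integer of polynomial bit size that is sufficiently large relative to the finitely many hidden factors below. Assume
$$\Lambda\ge K,\qquad0<\epsilon\le\Lambda^{-3k}.\tag{4.3}$$

**Lemma 4.2.** *If some $k$ nodes sum to $\theta$, there is a real pair $(\tilde f,\tilde g)$ with a non-trivial GCRD and the degree structure of $(f_\epsilon,g_\epsilon)$ such that*
$$|(\tilde f-f_\epsilon,\tilde g-g_\epsilon)|\le K\epsilon/\Lambda.$$

*Proof.* Let $P=t^k-\theta t^{k-1}+\cdots$ vanish at these nodes. Then $P$ divides both $q$ and $q'-1$. Put
$$\tilde g=h-\epsilon P,\qquad\tilde f=\bigl(F+\epsilon P^{-1}(\partial-\epsilon P')\bigr)\tilde g.$$
Expanding the product gives
$$\tilde f=F\tilde g+\epsilon\Bigl(\frac qP\partial^2+\frac{q'-1}P\partial\Bigr)-\epsilon^2\Bigl(1+P'\frac qP\Bigr)\partial+\epsilon^3P',$$
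which has polynomial coefficients. In both $\tilde f$ and $f_\epsilon$, the coefficients of $\partial^2,\partial,1$ have degrees $10k$, $10k-1$ and $5k-1$. In both $\tilde g$ and $g_\epsilon$, those of $\partial,1$ have degrees $6k$ and $k$.

The terms of $\tilde g-g_\epsilon$ have weight at most $k-2$, so those of $F(\tilde g-g_\epsilon)$ have weight at most $5k-3$. The first bracket in the expansion differs from $\lambda(t^{5k}\partial^2+6kt^{5k-1}\partial)$ by terms of weight at most $5k-3$. All these differences contribute $O^*(\epsilon/\Lambda)$. The last two summands have weight at most $6k-2$. They contribute $O^*(\epsilon^2\Lambda^k)$, which is also $O^*(\epsilon/\Lambda)$. ∎

**Lemma 4.3.** *Let $\tilde f,\tilde g\in\mathbb C[t][\partial]$ have orders at most 2 and 1, arbitrary degrees, and a non-trivial GCRD. If*
$$|(\tilde f-f_\epsilon,\tilde g-g_\epsilon)|\le\epsilon/K,$$
*then some $k$ nodes sum to $\theta$.*

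*Proof.* Put $\delta=1/K$. Write $\tilde g=\tilde q\partial-\tilde r$, with
$$\tilde q=q+\epsilon B_1,\qquad\tilde r=1+\epsilon(t^k-\theta t^{k-1}+B_0),\qquad\tilde f_2=t^{4k}q+\epsilon(\lambda t^{5k}+A_2).$$
By hypothesis, the coefficients of $t^j$ in $B_1$, $B_0$ and $A_2$ are bounded by $\delta\Lambda^{k-j}$, $\delta\Lambda^{k-1-j}$ and $\delta\Lambda^{5k-j}$ respectively.

Choose $R=O^*(1)$ such that all roots of $q$ lie in $|t|\le R-1$. We may assume $\Lambda\ge4R$. Consider any polynomial $\varphi$ whose coefficients satisfy $|\varphi_j|\le(j+1)\delta\Lambda^{e-j}$, where $0\le e\le5k$. On $|t|\le2R$ it is $O^*(\Lambda^e)$, and its terms of degree at least $e$ sum to $O^*(\delta)$.

A divided difference of order $e$ annihilates the terms of lower degree. So for distinct points $z_0,\dots,z_e$ in $|t|\le R$,
$$\varphi[z_0,\dots,z_e]=\frac1{2\pi i}\oint_{|t|=2R}\frac{\varphi(t)\,dt}{\prod_j(t-z_j)}=O^*(\delta).\tag{4.4}$$
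This applies to $B_0$ and $B_1'$ with $e=k-1$, to $B_1$ with $e=k$, and to $A_2$ and $t^{4k}B_1$ with $e=5k$.

In particular, $\tilde q-q$ and $\tilde r-1$ are $O^*(\epsilon\Lambda^k)$ on the disc $|t|\le 2R$. By Rouché's theorem, each of the $6k$ roots $z$ of $q$ has a corresponding root $\tilde z=z+O^*(\epsilon\Lambda^k)$ of $\tilde q$. These roots are distinct, lie in $|t|\le R$, and satisfy $\tilde r(\tilde z)\ne0$.

Since $\tilde q\ne0$, the operator $\tilde g$ has order 1, and (4.1) holds. Now
$$\begin{aligned}\tilde f_2&=t^{4k}\tilde q+\epsilon V,&V&=\lambda t^{5k}+A_2-t^{4k}B_1,\\ \tilde r-\tilde q'&=1-q'+\epsilon U,&U&=t^k-\theta t^{k-1}+B_0-B_1'.\end{aligned}$$
So at each $\tilde z$, either $V$ or $1-q'+\epsilon U$ vanishes.

By (4.4), the divided difference of $V$ at any $5k+1$ of these points is $\lambda+O^*(\delta)\ne0$. Hence $V$ vanishes at no more than $5k$ of them. There are therefore $k$ roots $z_1,\dots,z_k$ with
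$$1-q'(\tilde z_i)+\epsilon U(\tilde z_i)=0.\tag{4.5}$$
This gives $1-q'(z_i)=O^*(\epsilon\Lambda^k)=O^*(\delta)$, so each $z_i$ is a node.

At a node, $1-q'$ vanishes to order at least two. Thus (4.5) and (4.3) give
$$U(\tilde z_i)=O^*(\epsilon\Lambda^{2k})=O^*(\delta).$$
By the separation of the roots, $U[\tilde z_1,\dots,\tilde z_k]=O^*(\delta)$. On the other hand, (4.4) shows that this divided difference equals $\sum\tilde z_i-\theta+O^*(\delta)$. The integer $\sum z_i-\theta$ is therefore $O^*(\delta)$, and so it is zero. ∎

The instance (4.2) is a perturbation of the products of the triple
$$\bigl(\sigma_{4k-1}(F),\ 1,\ \lambda^{-1}\sigma_{6k-1}(h)\bigr)=(t^{4k}\partial,\ 1,\ t^b\partial)+O^*(1/\Lambda).\tag{4.6}$$
This triple is again regular, with $2k$ real resonant roots.

**Lemma 4.4.** *With the coefficient of $t^b\partial$ in the divisor held fixed, the Jacobian at (4.6) has condition number at most an absolute constant times $b^3$.*

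*Proof.* The Jacobian differs by $O^*(1/\Lambda)$ from the one at $(t^{4k}\partial,1,t^b\partial)$, so it suffices to bound the singular values of the latter. Write $\dot F=\alpha\partial+\beta$. Then
$$\dot g=\dot Gt^b\partial+\dot h,\qquad\dot f=\alpha t^b\partial^2+(b\alpha t^{b-1}+\beta t^b)\partial+t^{4k}\partial\dot h.$$
Since $\|\partial\dot h\|\le(b+1)\|\dot h\|$, this map has norm $O(b)$.

Suppose $\|(\dot f,\dot g)\|\le1$. As $\dot G$ is a constant and $\dot h$ has no term $t^b\partial$, we get $|\dot G|\le1$ and $\|\dot h\|\le1$. Then $\|\alpha\|\le b+2$ and $\|\beta\|\le(b+1)(b+2)$. The least singular value is therefore $\Omega(b^{-2})$. ∎

### 4.3 Lower Bounds

**Theorem 4.5 (Hardness near a Well-Conditioned Pair).** *Fix an integer $\kappa\ge1$. Given $f,g\in\mathbb Q[t][\partial]$ of orders 2 and 1 and maximum degree $d$, and a rational $\Delta>0$, it is NP-hard to distinguish the following cases.*

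- *Some real pair with the degree structure of $(f,g)$ and a non-trivial GCRD lies within distance $\Delta$ of $(f,g)$.*
- *Every pair of orders at most 2 and 1 with a non-trivial GCRD, whatever its degrees, lies at distance more than $2^{d^\kappa}\Delta$.*

*This holds even if $\|f\|,\|g\|\in[\frac12,2]$ and the input includes a regular rational triple $(F,G,h)$, of bit size $\mathcal L$, whose Jacobian has condition number $O(d^3)$ and for which*
$$\|(f-Fh,\ g-Gh)\|\le2^{-\mathcal L^\kappa}.$$

*Proof.* Use the pair (4.2) and the triple (4.6), with $d=10k$ and $\Lambda=2^{d^\kappa}K^2$. The triple has polynomial bit size and does not depend on $\epsilon$. The pair is within $O^*(\epsilon)$ of its products. We can therefore choose $\epsilon$ of polynomial bit size that satisfies both (4.3) and the required bound on the perturbation.

Put $\Delta=\lambda^{-1}\Lambda^{-5k-1}K\epsilon$. By Lemmas 4.2 and 4.3, the distance is at most $\Delta$ if some $k$ nodes sum to $\theta$, and exceeds $(\Lambda/K^2)\Delta$ otherwise. Lemma 4.4 gives the condition number.

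It remains to normalize. We have $\|g\|=1+O^*(1/\Lambda)$, while $f=t^{10k}\partial^2+bt^{10k-1}\partial+O^*(1/\Lambda)$. Divide $f$ and its cofactor by $b$, which puts both norms in $[\frac12,2]$. No distance increases, and none decreases by more than a factor $b$. Replacing $\Lambda$ by $b\Lambda$ throughout compensates for this.

In the proof of Lemma 4.4, the division only replaces the term $t^{4k}\partial\dot h$ by $b^{-1}t^{4k}\partial\dot h$. The estimates there remain valid. ∎

The Exponential Time Hypothesis (ETH) asserts that there is a $\gamma>0$ such that 3-SAT with $v$ variables cannot be solved in time $O(2^{\gamma v})$.

**Corollary 4.6.** *For rational inputs of orders 2 and 1 and degree at most $d$, one can decide whether a real pair with the same orders and degree bounds and a non-trivial GCRD lies within a given rational distance, in time $2^{O(d)}$ times a polynomial in the bit size. Under ETH, the factor $2^{O(d)}$ cannot be replaced by $2^{o(d)}$, even for the promise problem of Theorem 4.5.*

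*Proof.* Renegar (1992, Theorem 1.1) decides an existential real sentence with $p$ integer polynomials of degree at most $e$ in $v$ variables in time $(pe)^{O(v)}$ times a polynomial in the bit size. Here $v\le5(d+1)$, and four polynomials of degree at most 6 suffice. One is the sum of the squares of the coefficients of (4.1), one bounds the distance, and two express that the leading coefficients are non-zero.

The standard reduction from 3-SAT to Subset Sum uses a number of items linear in the number of variables and clauses. Our reduction has $d=10k$ for $k$ items. The lower bound follows from the sparsification lemma of Impagliazzo, Paturi and Zane (2001), by which ETH also excludes time subexponential in the number of variables plus clauses. ∎

## 5 Conclusion

Near a regular factorization without resonance, the Newton iteration of GHK finds the nearest exact pair. For a first-order GCRD this is the full range of local well-posedness among regular factorizations. Each real resonant root doubles the number of branches. Unless P = NP, no polynomial-time choice of initial guess, degree structure or denominators comes within a factor $2^{d^\kappa}$ of the optimum on all inputs, even when the residual is exponentially small and the Jacobian is polynomially conditioned.

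Two questions remain. We have not shown that the independence hypothesis can be dropped from the non-uniqueness statement when $D>1$. Also, our hard instances have tightly clustered singularities and coefficients of widely varying magnitude. The reduction therefore does not prove strong NP-hardness, and it leaves room for good approximation algorithms when the singularities are well separated.

## References

- S. Chen, M. Kauers and M. F. Singer (2016). Desingularization of Ore operators. *J. Symbolic Comput.* 74. arXiv:1408.5512.
- Q. Cheng and E. Murray (2007). On deciding deep holes of Reed–Solomon codes. *Proc. TAMC*. arXiv:cs/0509065.
- H. Federer (1959). Curvature measures. *Trans. Amer. Math. Soc.* 93, 418–491.
- M. Giesbrecht and J. Haraldson (2014). Computing GCRDs of approximate differential polynomials. *Proc. SNC*. arXiv:1406.0907.
- M. Giesbrecht, J. Haraldson and E. Kaltofen (2020). Computing approximate greatest common right divisors of differential polynomials. *Found. Comput. Math.* 20. arXiv:1701.01994.
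- V. Guruswami and A. Vardy (2005). Maximum-likelihood decoding of Reed–Solomon codes is NP-hard. *Proc. SODA*.
- J. Haraldson (2015). *Computing Approximate GCRDs of Differential Polynomials*. Master's thesis, University of Waterloo.
- R. Impagliazzo, R. Paturi and F. Zane (2001). Which problems have strongly exponential complexity? *J. Comput. System Sci.* 63, 512–530.
- N. Karmarkar and Y. N. Lakshman (1998). On approximate GCDs of univariate polynomials. *J. Symbolic Comput.* 26, 653–666.
- R. M. Karp (1972). Reducibility among combinatorial problems. In *Complexity of Computer Computations*, 85–103.
- Z. Li (1998). A subresultant theory for Ore polynomials with applications. *Proc. ISSAC*, 132–139.
- B. Malgrange (1974). Sur les points singuliers des équations différentielles. *Enseign. Math.* 20, 147–176.
- V. Noferini and F. Poloni (2026). Matrix nearness problems revisited. arXiv:2610.40313.
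- O. Ore (1933). Theory of non-commutative polynomials. *Ann. of Math.* 34, 480–508.
- J. Renegar (1992). On the computational complexity and geometry of the first-order theory of the reals, Part I. *J. Symbolic Comput.* 13, 255–299.
- H. Tsai (2000). Weyl closure of a linear differential operator. *J. Symbolic Comput.* 29, 747–775.
- Z. Zeng (2011). The numerical greatest common divisor of univariate polynomials. *Contemp. Math.* 556. arXiv:2103.04196.
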